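\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\mathsf T}}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{The logistic finite-queue model on open networks: theoretical properties and worst-case accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Digital twins of communication networks estimate delays and losses with fluid queue models that standard ODE solvers can integrate. For one such model, the logistic finite queue, Coltraro, Ruiz and Velasco proved well-posedness, a FIFO property, and sufficient conditions for emptying and for respecting the buffer size. We extend their theorem from one queue with continuous inflow to open single-class networks with fixed routing, constant service rates and locally integrable inflows. Feedback is allowed, and both sufficient conditions are replaced by necessary and sufficient ones. We also add an error estimate. As long as the buffer sizes are respected, the queue sizes and cumulative losses are within an explicit distance of those of the exact point-queue network. For a fixed network with bounded inflows, this distance has order $(1+t)(\log\alpha/\alpha+\log n/n)$, where $\alpha$ and $n$ are the two steepness parameters of the model. This order cannot be improved in general. For one queue with bounded inflow we find the asymptotically exact constant in the worst-case error of the loss rate.
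\end{abstract}

\end{frontmatter}

\section{Introduction}

A digital twin of a communication network has to predict queue sizes, delays and losses fast enough to be used for control. At high bit rates, packet-level simulation is too slow, and traffic is treated as a fluid. The natural fluid model is the point queue: the server works at full speed whenever the buffer is not empty, and traffic is dropped only when the buffer is full. Its differential equation is discontinuous at both ends of the buffer.

\medskip

The logistic queue model \cite{Ru18,CRV} removes these discontinuities. The emptying of the buffer is smoothed by an exponential of steepness $\alpha$, and its filling by a logistic function of steepness $n$. The main theorem of Coltraro, Ruiz and Velasco \cite[Theorem 5.1]{CRV} concerns one such queue with continuous inflow. It states that (1) there is a unique global nonnegative solution; (2) the queue empties exponentially fast if the inflow stays below the service rate; (3) exit times are increasing; and (4) for bounded inflow, the logistic function can be chosen so that the buffer size is never exceeded.

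\medskip

That theorem leaves three questions open. The model is used in networks, where the outflow of a node depends instantaneously on its inflow, so that cycles produce implicit equations. The conditions in (2) and (4) are only sufficient. Finally, the theorem does not say how far the predictions are from those of the point queue. This paper answers the three questions for open single-class networks.

\section{Related work}

The point queue goes back to Vickrey \cite{Vi} and was analysed by Han, Friesz and Yao \cite{HFY}. Continuous approximations with an infinite buffer are studied in \cite{Ban,HFY}. Jin \cite{Jin} gives approximate models of a queue with finite storage and notes their convergence, without an error estimate. These approximations differ from the logistic one. In \cite{CRV}, the limit $\alpha\to\infty$ is identified formally, and accuracy is assessed by simulation.

\medskip

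A network of point queues is a Skorokhod reflection problem. With infinite buffers, the reflection map of Harrison and Reiman \cite{HR} is Lipschitz in the uniform norm. Dupuis and Ishii \cite{DI} prove such estimates by constructing a convex set adapted to the directions of reflection. For one finite buffer, the queue size is still a Lipschitz function of the cumulative input \cite{KLRS}, but the cumulative loss is not \cite[Section 14.8]{Wh}. In a network, losses upstream change the input downstream, so a uniform Lipschitz estimate is not available. Rates for penalty approximations of normally reflected diffusions are given in \cite{Sl}. In another line of work, monotone flow networks are shown to be nonexpansive in the $\ell^1$ norm \cite{LCS,MCF}.

\medskip

Our error estimate combines the idea of \cite{DI} with that of $\ell^1$ nonexpansiveness. We measure the $\ell^1$ distance from the error to a convex set, and we change the set whenever a queue crosses its buffer. Each crossing then adds a fixed amount to the error. We know of no earlier error bound for the logistic model.

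\subsection{Contributions}

Theorem \ref{main} extends the four statements above to open networks with locally integrable inflows, and adds a fifth.
\begin{enumerate}
\item[i)] \emph{Emptying.} All queues tend to zero if and only if the overload given by a linear traffic equation, integrated over unit time windows, tends to zero.
\item[ii)] \emph{Capacity.} Starting below capacity, the parameters can be chosen so that no buffer is ever exceeded if and only if the traffic entering in unit time windows is bounded.
\item[iii)] \emph{Accuracy.} While the buffers are respected, the total error in queue sizes and cumulative losses is at most
\[
14\sum_i\Delta_i\Big(1+\frac{\mu_i t}{k_i}\Big).
\]
Here $\mu_i$ is the service rate, $k_i$ the buffer size, and $\Delta_i$ the width of the smoothing accumulated along the routes leading to node $i$. The constant is the same for all networks and inflows.
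\end{enumerate}
Section \ref{sec:worst} shows that the order of this bound in $t$, $\alpha$ and $n$ is attained by bounded inflows. It is attained by the losses of one queue, and by the queue sizes of two queues in series until the error is comparable to the buffer size.

\subsection{Organization}

Section \ref{sec:model} defines the two network models. Section \ref{sec:prop} proves the qualitative properties. Section \ref{sec:acc} compares the two models and contains the main theorem. Section \ref{sec:worst} studies the worst case.

\subsection{Notations}

There are $N$ nodes. Vector inequalities are entrywise, $\|\cdot\|$ is the $\ell^1$ norm, and $x^+=\max\{x,0\}$. Relations involving rates hold for almost every $t\ge0$.
\begin{enumerate}
\item[-] \emph{Service rate and buffer size}: constants $\mu_i>0$ and $k_i>0$.
\item[-] \emph{External inflow}: a locally integrable function $X_i\ge0$.
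\item[-] \emph{Queue size, outflow and loss rate}: $q_i$, $Y_i$ and $u_i$. The cumulative loss is $U_i(t)=\int_0^tu_i$.
\item[-] \emph{Routing matrix}: $P=(p_{ij})\ge0$, where $p_{ij}$ is the fraction of $Y_i$ sent to node $j$. Its row sums are at most $1$. The network is \emph{open}, which means that $P$ has spectral radius less than $1$.
\item[-] \emph{Mean route lengths}: $\omega=(I-P)^{-1}\one\ge\one$. Thus $P\omega=\omega-\one$.
\item[-] \emph{Smoothing parameters}: arbitrary constants $\alpha_i,n_i,c_i>0$.
\end{enumerate}

\section{Derivation of the network models}\label{sec:model}

The traffic offered to the nodes is $A=X+P\T Y$. In the logistic model, node $i$ admits the fraction $H_i(q_i)$ of it, where
\[
H_i(x)=\frac1{1+c_ie^{n_i(x-k_i)}}.
\]
The parameter $H_0$ of \cite{CRV} is $1/(1+c_i)$.

\begin{defn}[\textbf{Logistic queue network}]\em
Given $q(0)\ge0$, a solution consists of a locally absolutely continuous $q$ and a locally integrable $Y$ such that
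\begin{equation}\label{model}
q_i'=\hat X_i-Y_i,\qquad
\hat X_i=H_i(q_i)A_i,\qquad
Y_i=\mu_i-e^{-\alpha_iq_i}(\mu_i-\hat X_i)^+ .
\end{equation}
Its loss rate is $u_i=A_i-\hat X_i$.
\end{defn}

For $N=1$ and $P=0$ this is the finite-queue model of \cite{CRV}. With $\theta_i=1-e^{-\alpha_iq_i}$ we have
\begin{equation}\label{drift}
q_i'=(\hat X_i-\mu_i)^+-\theta_i(\mu_i-\hat X_i)^+,\qquad
u_i=c_ie^{n_i(q_i-k_i)}\hat X_i .
\end{equation}

\begin{defn}[\textbf{Point-queue network}]\em
A \emph{flow} on a time interval is a triple $(q,Y,u)$, with $q$ locally absolutely continuous and $Y,u$ measurable, such that
\[
q'=A-u-Y,\qquad 0\le q\le k,\qquad 0\le Y\le\mu,\qquad 0\le u\le A,
\]
where $A=X+P\T Y$. It is \emph{exact} if $Y_i=\mu_i$ whenever $q_i>0$, and $u_i=0$ whenever $q_i<k_i$. Exact flows are written $(q^*,Y^*,u^*)$.
\end{defn}

\section{Mathematical properties of the logistic queue network}\label{sec:prop}

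\begin{prop}[\textbf{Existence, uniqueness and positivity}]\label{exist}
For every $q(0)\ge0$, system \eqref{model} has a unique solution on $[0,\infty)$. It satisfies $q\ge0$ and
\begin{equation}\label{idle}
0\le\mu_i-Y_i\le\mu_ie^{-\alpha_iq_i}.
\end{equation}
If $X$ is continuous, then $q$ is continuously differentiable.
\end{prop}

\begin{proof}
By \eqref{drift}, any solution has $q_i'\ge0$ where $q_i<0$. Hence any solution is nonnegative.

Fix $q\ge0$ and $X\ge0$. The last equation in \eqref{model} reads $Y=\mathcal T(Y)$, where $|\mathcal T(Y)-\mathcal T(\tilde Y)|\le P\T|Y-\tilde Y|$ entrywise. Since $P\omega=\omega-\one$, the map $\mathcal T$ is a contraction of ratio at most $1-1/\max_i\omega_i$ in the norm $\sum_i\omega_i|Y_i|$. It maps the box $0\le Y\le\mu$ into itself, so its unique fixed point lies there. Then $\hat X\ge0$, which gives \eqref{idle}.

On this box, $\mathcal T$ is Lipschitz in $X$, and Lipschitz in $q\ge0$ with constant $C(1+\|X\|)$, where $C$ depends only on the parameters. The fixed point inherits these properties, with a larger $C$. So $F(q,X)=\hat X-Y$ is continuous, and both its size and its Lipschitz constant in $q$ are at most $C(1+\|X\|)$. By Carath\'eodory's theorem \cite[Section I.5]{Ha}, the equation $q'=F(q^+,X(t))$ has a unique global solution. Since $F_i(q^+,X)\ge0$ where $q_i<0$, this solution is nonnegative and solves \eqref{model}. The last assertion follows from the continuity of $F$.
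\end{proof}

To describe emptying, let $D=\operatorname{diag}(H_i(0))$ and let $a(t)\ge0$ solve the traffic equation
\begin{equation}\label{traffic}
a=D(X+P\T a).
\end{equation}
The solution exists and is unique because $0\le DP\T\le P\T$.

\begin{prop}[\textbf{Asymptotic behaviour}]\label{empty}
We have $q(t)\to0$ as $t\to\infty$ if and only if
\begin{equation}\label{overload}
\lim_{t\to\infty}\int_t^{t+1}(a_i(s)-\mu_i)^+\,ds=0\qquad\text{for every }i.
\end{equation}
If $a_i(t)\le\mu_i-\beta_i$ for all $i$ and all large $t$, with $\beta_i>0$, then $\|q(t)\|=O(e^{-\lambda t})$ for every $\lambda<\min_i\alpha_i\beta_i/\omega_i$.
\end{prop}

\begin{proof}
We first derive a Lyapunov inequality. Put
\[
\gamma_i=\frac{H_i(q_i)}{H_i(0)}\le1,\quad \bar a=\min\{a,\mu\},\quad y=(Y-\bar a)^+,\quad \zeta=(a-\mu)^++P\T y .
\]
Since $Y\le a+y$, equation \eqref{traffic} gives $A\le D^{-1}a+P\T y$. Therefore
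\[
\hat X_i\le\gamma_i\bar a_i+\zeta_i .
\]
By \eqref{drift}, $q_i'$ is a nondecreasing $1$-Lipschitz function of $\hat X_i$. As $\gamma_i\bar a_i\le\mu_i$, we obtain
\[
q_i'\le\zeta_i-\theta_i(\mu_i-\gamma_i\bar a_i),
\qquad
q_i'+y_i=\max\{q_i',\hat X_i-\bar a_i\}\le\zeta_i .
\]
Add the first inequality to $\omega_i-1$ times the second, and sum over $i$. The terms in $y$ cancel, because $\omega\cdot P\T y=(\omega-\one)\cdot y$. With $V=\omega\cdot q$ and $f=\omega\cdot(a-\mu)^+$, this leaves
\begin{equation}\label{lyap}
V'\le f-\sum_i\theta_i(\mu_i-\gamma_i\bar a_i).
\end{equation}

Assume \eqref{overload} and fix $\varepsilon>0$. The $i$th term of the sum is at least $\mu_i\theta_i(1-\gamma_i)$, which is an increasing function of $q_i$ and is positive for $q_i>0$. Hence there is $b>0$ such that $V'\le f-b$ whenever $V\ge\varepsilon$. Choose $t_1$ with $\int_t^{t+1}f\le\min\{\varepsilon,b/2\}$ for $t\ge t_1$. On any interval $[s,t]\subset[t_1,\infty)$ where $V\ge\varepsilon$, we get
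\[
V(t)\le V(s)+\varepsilon-b(t-s)/2 .
\]
So $V$ is at most $\varepsilon$ at some time after $t_1$, and at most $2\varepsilon$ from then on. Thus $q\to0$. If eventually $a\le\mu-\beta$, then \eqref{lyap} gives $V'\le-\sum_i\beta_i\theta_i$. Since $\theta_i\sim\alpha_iq_i$ as $q_i\to0$, we have $V'\le-\lambda V$ for large $t$.

Conversely, assume $q\to0$. By \eqref{drift},
\[
\int_t^{t+1}(\hat X_i-\mu_i)^+\le q_i(t+1)+\mu_i\int_t^{t+1}\theta_i\longrightarrow0,
\]
and hence $\int_t^{t+1}|q_i'|\to0$. Let $G=\operatorname{diag}(H_i(q_i))$, which tends to $D$. We have $X+P\T Y=G^{-1}(Y+q')$, so \eqref{traffic} gives
\[
(D^{-1}-P\T)(a-Y)=(G^{-1}-D^{-1})Y+G^{-1}q'.
\]
The matrix on the left is invertible and $Y$ is bounded. Hence $\int_t^{t+1}\|a-Y\|\to0$. Since $Y\le\mu$, this implies \eqref{overload}.
\end{proof}

\begin{remark}
For one queue without feedback, $a=H(0)X$ with $H(0)<1$. So $X\le\mu$ already gives exponential emptying, and a constant inflow empties the queue exactly when $X\le\mu/H(0)$.
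\end{remark}

As in \cite{CRV}, the exit time from node $i$ of traffic arriving at time $t$ is defined as $\Lambda_i(t)=t+q_i(t)/\mu_i$.

\begin{prop}[\textbf{FIFO property}]\label{fifo}
If $s<t$, then $\Lambda_i(t)-\Lambda_i(s)\ge\int_s^te^{-\alpha_iq_i}>0$.
\end{prop}

\begin{proof}
By \eqref{drift} and $\hat X_i\ge0$, we have $q_i'\ge-\theta_i\mu_i$. Hence $\Lambda_i'\ge1-\theta_i$.
\end{proof}

The next condition is the burstiness constraint of Cruz \cite{Cr}. It allows unbounded inflows.

\begin{prop}[\textbf{Capacity}]\label{cap}
Fix the $\alpha_i$, and let $q_i(0)<k_i$ for all $i$. There are parameters $n_i,c_i$ such that $q(t)\le k$ for all $t$ if and only if
\begin{equation}\label{burst}
\sup_{t\ge0}\int_t^{t+1}X_i<\infty\qquad\text{for every }i.
\end{equation}
More precisely, suppose that $\int_s^tX_i\le\sigma_i+\rho_i(t-s)$ for all $s\le t$, with $\sigma_i,\rho_i\ge0$. Then any $n_i\ge\max\{2/k_i,\,1/(k_i-q_i(0))\}$ can be used, together with
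\begin{equation}\label{cchoice}
c_i=1+3n_i\sigma_i+\frac{3\big(\rho_i+(P\T\mu)_i\big)}{\mu_i(1-e^{-\alpha_ik_i/2})}.
\end{equation}
With this choice, $\|H_i-\one_{(-\infty,k_i]}\|_{L^2(\mathbb R)}^2=O(\log n_i/n_i)$ as $n_i\to\infty$.
\end{prop}

\begin{proof}
If $q_i\le k_i$ at all times, then
\[
H_i(k_i)\int_t^{t+1}X_i\le\int_t^{t+1}\hat X_i\le k_i+\mu_i .
\]
So \eqref{burst} is necessary. Conversely, \eqref{burst} provides $\sigma_i$ and $\rho_i$: both can be taken equal to the supremum.

Fix $i$ and drop the index. Let $\psi(x)=x+(c/n)e^{n(x-k)}$, so that $\psi'=1/H$. Let $x_0=k-1/n$, which is at least $\max\{q(0),k/2\}$. Where $q\ge x_0$, we have $Y\ge\mu(1-e^{-\alpha k/2})$ by \eqref{idle}, and $1/H(q)\ge c/3$. Therefore, by \eqref{cchoice},
\[
\frac{d}{dt}\psi(q)=A-\frac{Y}{H(q)}\le X-\rho .
\]
If $q(t)>x_0$, integrate from the last earlier time at which $q=x_0$. This gives
\[
\psi(q(t))\le\psi(x_0)+\sigma\le\psi(x_0)+\frac cn(1-e^{-1})\le\psi(k),
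\]
so $q(t)\le k$. Finally, the squared $L^2$ distance is at most
\[
\int_{-\infty}^k(1-H)+\int_k^\infty H=\frac{\log(1+c)+\log(1+1/c)}{n},
\]
and $1\le c=O(n)$.
\end{proof}

\begin{remark}\label{bounded}
For bounded inflows, $c_i$ need not grow with $n_i$. If $X_i+(P\T\mu)_i\le(1+c_i)\mu_i$, then $q_i'\le0$ where $q_i\ge k_i$, so $q_i(0)\le k_i$ implies $q_i\le k_i$. This is the argument of \cite{CRV}.
\end{remark}

\section{Comparison with the point-queue network}\label{sec:acc}

The following estimate does not use the logistic form of the equations. It applies to any flow that idles mostly near empty buffers and drops traffic mostly near full ones.

\begin{prop}[\textbf{Comparison}]\label{comp}
Let $(q,Y,u)$ be a flow and $(q^*,Y^*,u^*)$ an exact flow on $[0,t]$, with the same external inflow and initial state. For any $\delta_1,\dots,\delta_N>0$, put $\Delta=(I-P\T)^{-1}\delta$ and
\[
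E(t)=\sum_i\int_0^t\Big[(\mu_i-Y_i)\one_{\{q_i\ge\delta_i\}}+u_i\one_{\{q_i\le k_i-\delta_i\}}\Big]ds .
\]
Then
\[
\|q(t)-q^*(t)\|+\|U(t)-U^*(t)\|\le\sum_i\Delta_i\Big(6+12\frac{\mu_it}{k_i}\Big)+2E(t).
\]
\end{prop}

\begin{proof}
Let $z=q-q^*$ and $\xi=(z,U-U^*)\in\mathbb R^{2N}$. With $\mathbf e_i$ the unit vectors of $\mathbb R^N$, define
\[
g_i=\Big(\mathbf e_i-\sum_jp_{ij}\mathbf e_j,\ 0\Big),\qquad h_i=(\mathbf e_i,-\mathbf e_i).
\]
The norms $\|g_i\|$, $\|h_i\|$ and $\|g_i-h_i\|$ are at most $2$, and
\begin{equation}\label{xi}
\xi'=\sum_i\big[(Y_i^*-Y_i)\,g_i+(u_i^*-u_i)\,h_i\big].
\end{equation}

\smallskip\noindent\emph{Step 1: modes.}
At each time, every node is either \emph{low} or \emph{high}. Call node $i$ \emph{narrow} if $\Delta_i>k_i/6$, and \emph{wide} otherwise. A narrow node is always high. A wide node starts low if $q_i(0)\le k_i/2$, and high otherwise. It changes from low to high when $q_i$ reaches $2k_i/3$, and from high to low when $q_i$ reaches $k_i/3$. Thus
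\begin{equation}\label{modes}
\text{low}\ \Rightarrow\ q_i\le k_i-2\Delta_i,\qquad\quad
\text{wide and high}\ \Rightarrow\ q_i\ge2\Delta_i .
\end{equation}
Since $q_i'\ge-\mu_i$, a descent from $2k_i/3$ to $k_i/3$ takes time at least $k_i/(3\mu_i)$. So a wide node changes mode at most $2+6\mu_it/k_i$ times in $[0,t]$.

Let $v_i=g_i$ if $i$ is low, and $v_i=h_i$ if $i$ is high. For the current modes, define
\[
B=\Big\{\sum_iw_iv_i:\ |w_i|\le\Delta_i\Big\},\qquad \Phi(\xi)=\min_{b\in B}\|\xi-b\| .
\]
The function $\Phi$ is convex and $1$-Lipschitz, and
\begin{equation}\label{norm}
\Phi(0)=0,\qquad \|\xi\|\le\Phi(\xi)+2\sum_i\Delta_i .
\end{equation}
A change of mode at node $i$ changes $\Phi$ by at most $\Delta_i\|g_i-h_i\|\le2\Delta_i$.

\smallskip\noindent\emph{Step 2: subgradients.}
Fix the modes and a point $\xi$. Let $b=\sum_iw_iv_i$ be a nearest point of $B$, let $r=\xi-b$, and let $\phi$ be a subgradient of $\Phi$ at $\xi$. We make two observations.

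First, $\Phi(\xi+x)\le\|r+x\|$ for all $x$, with equality at $x=0$. So $\phi$ is a subgradient of the $\ell^1$ norm at $r$. Its entries lie in $[-1,1]$, and $\phi_i=\operatorname{sign}r_i$ if $r_i\ne0$.

Second, $\Phi(\xi+\tilde b-b)\le\|r\|=\Phi(\xi)$ for all $\tilde b\in B$. So $b$ maximizes $\tilde b\mapsto\phi\cdot\tilde b$ on $B$. Hence $w_i=\Delta_i\operatorname{sign}(\phi\cdot v_i)$ whenever $\phi\cdot v_i\ne0$.

Now let $v\in\{g_i,h_i\}$. This vector is $(\mathbf e_i,0)$ minus a nonnegative vector of norm at most $1$. By the first observation, $r_i>0$ implies $\phi\cdot v\ge0$, and $r_i<0$ implies $\phi\cdot v\le0$. Moreover,
\[
z_i=r_i+w_i-\sum_{j\text{ low}}p_{ji}w_j,\qquad
\Big|\sum_{j\text{ low}}p_{ji}w_j\Big|\le(P\T\Delta)_i=\Delta_i-\delta_i .
\]
Together with the second observation, this gives
\begin{equation}\label{signs}
\begin{aligned}
\phi\cdot v>0\ &\Rightarrow\ z_i>-2\Delta_i,&&\text{and }z_i\ge\delta_i\text{ if }v=v_i;\\
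\phi\cdot v<0\ &\Rightarrow\ z_i<2\Delta_i,&&\text{and }z_i\le-\delta_i\text{ if }v=v_i .
\end{aligned}
\end{equation}

\smallskip\noindent\emph{Step 3: growth between changes of mode.}
At almost every time, both $\xi$ and $\Phi(\xi)$ are differentiable. At such a time $s$, take a subgradient $\phi$ at $\xi(s)$. The function $\Phi(\xi(\cdot))-\phi\cdot\xi(\cdot)$ has a minimum at $s$, so $\frac d{ds}\Phi(\xi)=\phi\cdot\xi'$. We bound the terms coming from \eqref{xi}, using \eqref{modes} and \eqref{signs}.

Consider $(u_i^*-u_i)\,\phi\cdot h_i$, for any node $i$.
\begin{enumerate}
\item[1.] Suppose $\phi\cdot h_i>0$. If $i$ is high, then $q_i^*<q_i\le k_i$. If $i$ is low, then $q_i^*<q_i+2\Delta_i\le k_i$. In both cases $u_i^*=0$, so the term is nonpositive.
\item[2.] Suppose $\phi\cdot h_i<0$. If $i$ is high, then $q_i\le q_i^*-\delta_i$. If $i$ is low, then $q_i\le k_i-2\Delta_i$. In both cases $q_i\le k_i-\delta_i$, and the term is at most $2u_i$.
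\end{enumerate}
Next consider $(Y_i^*-Y_i)\,\phi\cdot g_i$, for a wide node $i$.
\begin{enumerate}
\item[3.] Suppose $\phi\cdot g_i>0$. If $i$ is low, then $q_i\ge z_i\ge\delta_i$. If $i$ is high, then $q_i\ge2\Delta_i$. In both cases $q_i\ge\delta_i$, and the term is at most $2(\mu_i-Y_i)$.
\item[4.] Suppose $\phi\cdot g_i<0$. If $i$ is low, then $q_i^*>q_i\ge0$. If $i$ is high, then $q_i^*>q_i-2\Delta_i\ge0$. In both cases $Y_i^*=\mu_i$, so the term is nonpositive.
\end{enumerate}
For a narrow node, this last term is at most $2\mu_i\le12\Delta_i\mu_i/k_i$. Altogether,
\[
\frac d{ds}\Phi(\xi)\le2E'+\sum_{i\text{ narrow}}12\Delta_i\frac{\mu_i}{k_i}.
\]
Integrating, and adding the jumps counted in Step 1, we get
\[
\Phi(\xi(t))\le2E(t)+\sum_i\Delta_i\Big(4+12\frac{\mu_it}{k_i}\Big).
\]
Now apply \eqref{norm}.
\end{proof}

For completeness, we deduce that the reference model is well defined.

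\begin{prop}[\textbf{The exact flow}]\label{exact}
For every initial state with $0\le q^*(0)\le k$, there is a unique exact flow on $[0,\infty)$.
\end{prop}

\begin{proof}
If both flows in Proposition \ref{comp} are exact, then $E=0$. Letting $\delta\to0$ shows that their queue sizes and losses agree. Their outflows then agree because $I-P\T$ is invertible.

By uniqueness, it suffices to construct an exact flow on each $[0,T]$. Replace $X$ by $0$ after time $T$, so that \eqref{burst} holds. For large $m$, take the logistic network with $\alpha_i=n_i=m$, with initial state $\min\{q_i^*(0),k_i-1/m\}$, and with $c_i=O(m)$ given by \eqref{cchoice}. By Proposition \ref{cap}, its solution $(q^m,Y^m,u^m)$ is a flow. The rates $Y^m$ and $u^m$ are dominated by $\mu$ and $X+P\T\mu$. Along a subsequence they converge weakly in $L^1(0,T)$, and $q^m$ converges uniformly. The conditions defining a flow are linear equations and inequalities, so the limit $(q^*,Y^*,u^*)$ is a flow. On a compact interval where $q_i^*>0$, \eqref{idle} gives $Y_i^m\to\mu_i$. On one where $q_i^*<k_i$, \eqref{drift} gives $u_i^m\to0$ in $L^1$. So the limit is exact.
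\end{proof}

\begin{thm}\label{main}
Consider a logistic queue network with an open routing matrix, locally integrable inflows $X_i\ge0$ and initial state $q(0)\ge0$.
\begin{enumerate}
\item[1.] It has a unique solution, which is nonnegative and defined for all times.
\item[2.] The queues tend to zero if and only if \eqref{overload} holds. The decay is exponential if $a(t)\le\mu-\beta$ for all large $t$, with all $\beta_i>0$.
\item[3.] The exit time $\Lambda_i$ of every node is strictly increasing.
\item[4.] If $q_i(0)<k_i$ for all $i$, then the $n_i$ and $c_i$ can be chosen so that $q\le k$ at all times if and only if \eqref{burst} holds. In that case each $H_i$ can also be taken arbitrarily close in $L^2$ to the step function $\one_{(-\infty,k_i]}$.
\item[5.] Suppose that $q\le k$ on $[0,t]$, and let $(q^*,Y^*,u^*)$ be the exact flow with the same inflows and initial state. Put
\[
\delta_i=\frac{\log(e+\alpha_ik_i)}{\alpha_i}+\frac{\log(e+c_in_ik_i)}{n_i},\qquad \Delta=(I-P\T)^{-1}\delta .
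\]
Then
\begin{equation}\label{bound}
\|q(t)-q^*(t)\|+\|U(t)-U^*(t)\|\le14\sum_i\Delta_i\Big(1+\frac{\mu_it}{k_i}\Big).
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
Statements 1--4 are Propositions \ref{exist}, \ref{empty}, \ref{fifo} and \ref{cap}. For statement 5, the solution is a flow on $[0,t]$, so Proposition \ref{comp} applies. We have
\[
\int_0^t\hat X_i=q_i(t)-q_i(0)+\int_0^tY_i\le k_i+\mu_it .
\]
Hence \eqref{drift} and \eqref{idle} give
\[
E(t)\le\sum_i\Big[\mu_it\,e^{-\alpha_i\delta_i}+c_ie^{-n_i\delta_i}(k_i+\mu_it)\Big].
\]
The choice of $\delta_i$ ensures that
\[
e^{-\alpha_i\delta_i}\le\frac1{\alpha_ik_i},\qquad c_ie^{-n_i\delta_i}\le\frac1{n_ik_i},\qquad \frac1{\alpha_i}+\frac1{n_i}\le\delta_i\le\Delta_i .
\]
So $E(t)\le\sum_i\Delta_i(1+\mu_it/k_i)$, and \eqref{bound} follows.
\end{proof}

\begin{remark}
The bound holds for all parameters that respect the buffers, and it is informative when $\alpha_ik_i$ and $n_ik_i$ are large. With $c_i$ fixed as in Remark \ref{bounded}, or given by \eqref{cchoice}, we have $\delta_i=O(\log\alpha_i/\alpha_i+\log n_i/n_i)$ as $\alpha_i,n_i\to\infty$. Also $\sum_i\Delta_i=\sum_i\omega_i\delta_i$, so the routing enters through the route lengths.

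The bound also controls the other performance indicators. The error in $\Lambda_i$ is $|q_i-q_i^*|/\mu_i$. The error in the cumulative outflows is
\[
\int_0^t(Y^*-Y)=(I-P\T)^{-1}(q-q^*+U-U^*),
\]
whose norm is at most $\max_i\omega_i$ times the right-hand side of \eqref{bound}.
\end{remark}

\section{Worst-case performance analysis}\label{sec:worst}

Fix $\mu$, $k$ and a peak rate $M>\mu$. Throughout this section the inflow is measurable with $0\le X\le M$, and
\[
c=\frac M\mu-1,\qquad \nu=\frac{\mu(M-\mu)}M,\qquad \alpha k\ge4,\qquad nk\ge4 .
\]
This $c$ corresponds to the choice $H_0=\mu/M$ of \cite{CRV}, and it keeps $q\le k$ by Remark \ref{bounded}. Note that $1/\nu=1/\mu+1/(M-\mu)$.

\subsection{Comparison of losses}

\begin{thm}\label{sharp}
For one queue without feedback, started empty, let
\[
R(\alpha,n)=\sup_{0\le X\le M}\ \limsup_{t\to\infty}\frac{|U(t)-U^*(t)|}t .
\]
As $\alpha$ and $n$ tend to infinity, at arbitrary relative speeds,
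\[
R(\alpha,n)=(1+o(1))\,\frac\nu k\left(\frac{\log(\alpha k)}\alpha+\frac{\log(nk)}n\right).
\]
\end{thm}

\begin{proof}
Put $\delta=\log(\alpha k)/\alpha$ and $\eta=\log(nk)/n$. We may assume $\delta+\eta<k$.

\smallskip\noindent\emph{Upper bound.}
Let $d=U-U^*$ and $w=\int_0^t(Y^*-Y)$, so that $q-q^*=w-d$. If $w>d$, then $q^*<k$ and $d'=u\ge0$. If $w<d$, then $q^*>0$ and $w'=\mu-Y\ge0$. Almost everywhere on $\{w=d\}$ we have $w'=d'$, and at least one of $q^*<k$ and $q^*>0$ holds. So $\min\{d,w\}$ is nondecreasing. In particular $d\ge0$.

Start in a low phase, which lasts until $q=k-\eta$. It is followed by a high phase, which lasts until $q=\delta$, and so on. Define
\[
\Psi=\begin{cases}\max\{d,\,w-\delta\}&\text{in low phases},\\ \max\{d-\eta,\,w\}&\text{in high phases}.\end{cases}
\]
Let $L=\mu/(\alpha k)+cM/(nk)$. By \eqref{drift} and \eqref{idle}, we have $d'\le L$ where $q\le k-\eta$, and $w'\le L$ where $q\ge\delta$. In a low phase, $q\le k-\eta$, and $w-\delta\ge d$ forces $q\ge\delta$. In a high phase, $q\ge\delta$, and $d-\eta\ge w$ forces $q\le k-\eta$. Hence $\Psi'\le L$ within each phase.

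The function $\Psi$ increases by at most $\delta$ on entering a high phase, and by at most $\eta$ on entering a low phase. Since $-\mu\le q'\le M-\mu$, two consecutive complete phases last at least $(k-\delta-\eta)/\nu$. As $d\le\Psi+\eta$, we conclude that
\[
R(\alpha,n)\le\frac{\nu(\delta+\eta)}{k-\delta-\eta}+L=(1+o(1))\frac\nu k(\delta+\eta).
\]

\smallskip\noindent\emph{Lower bound.}
Fix $0<\varepsilon\le1$ and put $m=\lfloor\varepsilon\alpha k\rfloor$. Let $X$ be periodic, with each period made of four parts:
\begin{enumerate}
\item[(a)] $m$ repetitions of $X=M$ for time $1/(\alpha(M-\mu))$, followed by $X=0$ for time $1/(\alpha\mu)$;
\item[(b)] $X=M$ for time $k/(M-\mu)$;
\item[(c)] $X=\mu$ for time $\varepsilon k/\nu$;
\item[(d)] $X=0$ for time $k/\mu$.
\end{enumerate}
The period is $\tau\le(1+2\varepsilon)k/\nu$. The function $\int_0^t(X-\mu)$ stays in $[0,k]$. It is therefore the exact queue size $q^*$, with $Y^*=\mu$ and $U^*=0$.

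Let $t_0$ be the start of a period, and put $W=q-q^*+U-U(t_0)$. Then $W(t_0)\ge0$ and $W'=\mu-Y\ge0$. Also $q\le W+q^*$ for $t\ge t_0$. When $X=0$ we have $W'=\mu e^{-\alpha q}$, so
\[
(e^{\alpha W})'\ge\alpha\mu e^{-\alpha q^*}.
\]
In each repetition of part (a), $q^*$ falls from $1/\alpha$ to $0$ at speed $\mu$. So $e^{\alpha W}$ gains at least $1-e^{-1}>1/2$. From the end of part (a) onwards, $W\ge\alpha^{-1}\log(1+m/2)$.

During part (c), $q^*=k$, and $y=k-q\ge0$ satisfies
\[
y'=\theta\mu(1-H(q))\ge\theta\mu\frac c{1+c}e^{-ny}=\theta\nu e^{-ny}.
\]
While $y\le k/2$ we have $\theta\ge1/2$, so $(e^{ny})'\ge n\nu/2$. Also $y$ is nondecreasing, and $n^{-1}\log(1+\varepsilon nk/2)\le k/2$. Hence $y\ge n^{-1}\log(1+\varepsilon nk/2)$ at the end of part (c).

At that moment $U-U(t_0)=W+y$. So in every period the logistic queue loses at least
\begin{equation}\label{J}
J=\frac{\log(1+m/2)}\alpha+\frac{\log(1+\varepsilon nk/2)}n .
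\end{equation}
For fixed $\varepsilon$ we have $J=(1+o(1))(\delta+\eta)$. Thus
\[
R(\alpha,n)\ge\frac J\tau\ge\frac{1+o(1)}{1+2\varepsilon}\,\frac\nu k(\delta+\eta).
\]
Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Comparison of queues}

For one queue, the error in the queue size grows at most logarithmically in time. With a second node, the linear growth in \eqref{bound} does occur.

\begin{prop}[\textbf{One queue and two queues}]\label{two}
\leavevmode
\begin{enumerate}
\item[1.] For one queue without feedback and $q(0)=q^*(0)\in[0,k]$,
\[
-\frac{\log(1+cn(k+\mu t))}n\le q(t)-q^*(t)\le\frac{\log(1+\alpha\mu t)}\alpha .
\]
\item[2.] Take two nodes in series with the same parameters, with $p_{12}=1$ the only nonzero entry of $P$, with $X_2=0$, and with initial state $(0,k/2)$. There is an inflow $0\le X_1\le M$ such that, for all $t$,
\[
q_2^*(t)-q_2(t)\ge\min\left\{\frac k4,\ \frac12\Big\lfloor\frac{\nu t}{3k}\Big\rfloor\left(\frac{\log(\alpha k/2)}\alpha+\frac{\log(nk/2)}n\right)\right\}.
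\]
\end{enumerate}
\end{prop}

\begin{proof}
1. Let $z=q-q^*$. Where $z>0$ we have $u^*=0$, so $z'\le\mu-Y\le\mu e^{-\alpha z}$. Hence $e^{\alpha z}\le1+\alpha\mu t$. Where $z<0$ we have $Y^*=\mu$, so $-z'\le u\le ce^{nz}\hat X$, because $q-k\le z$. Hence $e^{-nz}\le1+cn\int_0^t\hat X\le1+cn(k+\mu t)$.

2. Use the periodic inflow of the previous proof with $\varepsilon=1$. Then $\tau\le3k/\nu$, and the number $J$ in \eqref{J} is at least $\log(\alpha k/2)/\alpha+\log(nk/2)/n$. Since $Y_1^*=\mu$, we have $q_2^*\equiv k/2$. In the logistic network, $\hat X_2\le Y_1\le\mu$, so
\[
q_2'\le-\theta_2(\mu-Y_1)\le0 .
\]
As long as $q_2\ge k/4$, we have $\theta_2\ge1-e^{-1}>1/2$. After $j$ periods,
\[
\int_0^{j\tau}(\mu-Y_1)=q_1(j\tau)+U_1(j\tau)\ge jJ .
\]
Therefore $k/2-q_2(t)\ge\min\{k/4,\,jJ/2\}$ for all $t\ge j\tau$.
\end{proof}

\begin{remark}
Take $n=\alpha\to\infty$ in the setting of Proposition \ref{two}. One queue keeps its error in queue size below $k/4$ for a time exponential in $\alpha$. For the two queues in series, the worst-case time to reach that error has order $\alpha/\log\alpha$, by Proposition \ref{two} and \eqref{bound}. So accuracy observed on an isolated queue does not carry over to the same time horizon in a network.
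\end{remark}

\section{Conclusions}

The finite-queue theorem of \cite{CRV} holds on every open single-class network with fixed routing and constant service rates, for locally integrable inflows. Its emptying and capacity statements have exact converses in the form \eqref{overload} and \eqref{burst}. While the buffers are respected, the model approximates the point-queue network with the explicit error \eqref{bound}. For bounded inflows, the order of this error in $t$, $\alpha$ and $n$ cannot be improved in general.

\medskip

We have not shown that the constant $14$, or the dependence of $\Delta$ on the routing matrix, is optimal. Networks with several traffic classes or with priorities are not covered.

\end{document}
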